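# Nonparametric Instrumental Regression via Kernel Methods Attains the Exact Minimax Constant Adaptively

Claude

*Autonomous unpublished manuscript*

## Abstract

Meunier, Li, Christensen and Gretton proved that kernel instrumental variable (KIV) regression attains the minimax $L_2$ rate under a one-sided link condition. Their theorem requires the smoothness $\beta$ to lie in $[1,\gamma+1]$, where $\gamma$ is the degree of ill-posedness, and their tuning depends on both indices. We show that undersmoothing KIV and then shrinking it along the principal components of the regressor attains the minimax risk with its exact Pinsker constant, outside an event of vanishing probability. This holds for every $\beta>0$, with or without identification, and with only two moments of the outcome. The procedure does not know the smoothness, the link, the eigenvalue decay or the noise level. On the original smoothness range it also lowers the first-stage sample size threshold. Finally, we show that outside $[1,\gamma+1]$ no second-stage spectral filter is rate-optimal in general, even with an exact first stage.

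## 1 Introduction

In *nonparametric instrumental variable* (NPIV) regression, an outcome $Y$, a regressor $X$ and an instrument $Z$ satisfy
$$Y=h_0(X)+U,\qquad \mathbb E[U\mid Z]=0 .$$
Thus $h_0$ solves $\mathcal Th=r_0$, where $\mathcal Th=\mathbb E[h(X)\mid Z]$ and $r_0=\mathbb E[Y\mid Z]$. We observe $m$ independent copies of $(X,Z)$, denoted $\mathcal D_1$, and an independent sample $\mathcal D_2$ of $n$ copies of $(Z,Y)$. The goal is to estimate a canonical solution $h_*$ in $L_2(X)$.

The KIV estimator of Singh et al. (2019) is a kernel version of two-stage least squares. Meunier et al. (2024a) proved that its squared error is $O_P(n^{-\beta/D})$, where
$$D\doteq\beta+\gamma+p-1$$
and $p$ is the eigenvalue decay index of the kernel. They also proved that this exponent is optimal. Their upper bound needs $1\le\beta\le\gamma+1$, a Bernstein condition on the noise, and a regularization parameter that depends on $(\beta,\gamma,p)$. It does not identify the constant.

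We strengthen this result as follows.

- **The exact constant.** A smoothed KIV estimator has asymptotic risk at most the Pinsker risk of an explicit Gaussian sequence model (Theorem 2). If one admissible instrument makes the link asymptotically tight, no estimator does better (Theorem 3).
- **All smoothness levels.** Both restrictions on $\beta$ are removed, without an upper link or identification. The noise level is measured by $\operatorname{Var}(Y\mid Z)$ for $\beta\ge1$. A second version of the estimator covers all $\beta>0$, with the noise level measured by $\mathbb E[Y^2\mid Z]$.
- **Adaptation.** The only input is a convergence rate for Stage 1. The results follow from one oracle inequality, valid for every monotone link function (Theorem 1).
- **A limit of spectral filters.** In general, $[1,\gamma+1]$ cannot be enlarged by replacing Tikhonov regularization in Stage 2 by another filter, whatever its qualification (Theorem 4).

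The method separates inversion from smoothing. KIV uses the covariance operator induced by the instrument for both tasks. Smoothness, however, is defined by the covariance operator of the regressor, and the two operators need not commute. We use the first only to invert and the second only to smooth.

### 1.1 Related Works

Minimax $L_2$ rates for NPIV go back to Hall and Horowitz (2005) and Chen and Reiss (2011). Besides Meunier et al. (2024a), whose framework we adopt, the closest work is Baquet and Van Bever (2026). They extend the KIV rates to Hilbert-valued outcomes, second-stage filters, general links and misspecified targets. They assume a two-sided link, a convexity condition and Bernstein noise. For polynomial links they need $\alpha_X<\beta\le\gamma+1$, where $\alpha_X$ is the embedding index of the kernel. They leave open the removal of the upper link, data-driven tuning, and lower bounds in the misspecified and severely ill-posed regimes. We address these three points for scalar outcomes and $L_2$ loss. Both papers are related to regularization in Hilbert scales (Natterer, 1984; Rastogi and Mathé, 2020).

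Data-driven tuning in NPIV has been studied at the level of rates, for example by Loubes and Marteau (2009), Chen et al. (2025) and Tan and Syrgkanis (2026). Exact constants over ellipsoids, and the prior used in our lower bound, are due to Pinsker (1980). Sharp adaptation by blockwise shrinkage is due to Efromovich and Pinsker (1984), and to Cavalier and Tsybakov (2002) for inverse problems with a known singular value decomposition. In our problem the operator and the eigenfunctions are unknown, and the estimated coefficients can be strongly correlated.

Several other ingredients have precedents. Hoffmann and Reiss (2008) invert a noisy operator before thresholding. Selecting weights on a small held-out sample is standard in aggregation (Nemirovski, 2000; Rigollet and Tsybakov, 2007). We use the observation of Donoho (1995) that soft thresholding does not overshoot. Our two versions of Stage 2 parallel the two linear two-sample estimators compared by Inoue and Solon (2010).

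## 2 Background

Let $\mathcal H$ be a separable reproducing kernel Hilbert space on the domain of $X$. Its feature map $\phi$ is measurable and $\|\phi(X)\|\le1$ almost surely. The law $\pi_X$ of $X$ is fixed, but the estimator does not know it. We write $L_2=L_2(X)$. A norm without a subscript is the norm of the ambient Hilbert space or the operator norm, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

Define
$$F_*(Z)\doteq\mathbb E[\phi(X)\mid Z],\qquad C\doteq\mathbb E[\phi(X)\otimes\phi(X)],\qquad C_F\doteq\mathbb E[F_*(Z)\otimes F_*(Z)].$$
The restriction of $\mathcal T$ to $\mathcal H$ is $Tf=\langle f,F_*(\cdot)\rangle$. We have $C_F=T^*T\preceq C$ and $\|f\|_{L_2}=\|C^{1/2}f\|$.

Let $\mu_1\ge\mu_2\ge\cdots$ be the positive eigenvalues of $C$, with eigenfunctions $e_j$ that are orthonormal in $L_2$. For $f=\sum_jf_je_j\in L_2$, set $\|f\|_\beta^2\doteq\sum_j\mu_j^{-\beta}f_j^2$.

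A *channel* is a law of $(X,Z)$ with marginal $\pi_X$. Its *identified component* is $V\doteq(\ker C_F)^\perp\subseteq(\ker C)^\perp$, and the channel is *identified* if these two spaces coincide. If $Th=r_0$ is solvable in $\mathcal H$, its minimum-norm solution is its only solution in $V$. Also $F_*(Z)\in V$ almost surely, because its projection on $\ker C_F$ has second moment zero.

## 3 Instrumental Variable Estimation with Spectral Smoothing

Throughout, $m=\lceil n^a\rceil$ for a fixed $a\ge1$, and
$$\eta\doteq1/\log n,\qquad \nu\doteq(\log n)^4/m .$$

**Stage 1.** Compute an estimator $\hat F$ of $F_*$ from the first half of $\mathcal D_1$. Project its values on the unit ball of $\mathcal H$, which cannot increase its error.

**Stage 2.** Split $\mathcal D_2$ into parts $I_1,I_2$ of sizes $n_1=n-n_2$ and $n_2=\lceil\eta n\rceil$. For a small $\lambda$, given in (2) below, set
$$\hat h_k\doteq(\hat\Gamma_k+\lambda)^{-1}\frac1{n_k}\sum_{i\in I_k}y_i\hat F(z_i),\qquad k=1,2 .$$
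Here $\hat\Gamma_k$ is an average of $\hat F(z)\otimes\hat F(z)$, in one of two versions.

- **Version A** averages over the instruments in $I_k$. Then $\hat h_k$ is the KIV estimator.
- **Version B** averages over the instruments in the second half of $\mathcal D_1$. This permits $\lambda\ll1/n$, which we use for rough targets.

**Smoothing.** Let $\hat C$ be the average of $\phi(x)\otimes\phi(x)$ over $\mathcal D_1$. Write $\langle f,f'\rangle_m\doteq\langle f,\hat Cf'\rangle$, with seminorm $\|\cdot\|_m$. Put $t_b\doteq e^{-b\eta}$ and let $\bar b$ be the last index with $t_b\ge\nu$. For $1\le b\le\bar b$, let $\Pi_b$ be the spectral projection of $\hat C$ on $(t_b,t_{b-1}]$. With the convention $0/0=0$, define
$$u_b\doteq\frac{\Pi_b\hat h_1}{\|\Pi_b\hat h_1\|_m},\qquad \hat\Sigma\doteq\hat\Gamma_2(\hat\Gamma_2+\lambda)^{-2}+I,\qquad s_b\doteq\frac{(\log n)^2}{\sqrt{n_2}}\,\|\hat\Sigma^{1/2}\hat Cu_b\| .$$
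The *smoothed KIV estimator* is
$$\hat h\doteq\sum_{b=1}^{\bar b}\operatorname{soft}\big(\langle u_b,\hat h_2\rangle_m,\,s_b\big)\,u_b,\qquad \operatorname{soft}(x,s)\doteq\operatorname{sign}(x)(|x|-s)_+ .\tag{1}$$
In each spectral band, the large subsample supplies a direction and the small subsample supplies a length. With a kernel first stage, every step can be computed from Gram matrices.

## 4 Ill-posedness

**Assumption (LINK).** There is a nondecreasing $\kappa:(0,1]\to(0,\infty)$ such that
$$\sum_j\kappa(\mu_j)f_j^2\le\|Tf\|_{L_2(Z)}^2\qquad\text{for all }f\in V .$$

With $\Omega\doteq C\kappa(C)$, extended by zero on $\ker C$, the left side is $\|\Omega^{1/2}f\|^2$. The *polynomial link*
$$\kappa(t)=R^2t^{\gamma-1},\qquad\gamma\ge1,$$
is exactly the condition of Meunier et al. (2024a).

The inequality extends by continuity to the $L_2$-closure of $V$. That closure therefore contains at most one solution of $\mathcal Th=r_0$, and this solution is our target $h_*$. It is the minimum-norm solution whenever a solution exists in $\mathcal H$.

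The bias of Stage 2 and the effective dimension are measured by
$$\psi(\lambda)\doteq\sup_{0<t\le1}\frac{\lambda t}{t\kappa(t)+\lambda},\qquad \mathcal A_\lambda(g)\doteq\lambda\langle g,(\Omega+\lambda)^{-1}g\rangle,\qquad \mathcal N(\mu)\doteq1+\sum_j\min\{1,\mu_j/\mu\}.$$
Note that $\mathcal A_\lambda(g)\le\|g\|^2$.

## 5 Exact Minimax Risk

### 5.1 Assumptions for Stage 1

**Assumption (ST1).** The channel belongs to a family $\mathcal Q$ over which $m^\vartheta\|\hat F-F_*\|_{L_2(Z;\mathcal H)}$ is uniformly bounded in probability, for some $\vartheta\in(0,1/2]$.

Under the Stage 1 eigenvalue, embedding and source assumptions of Meunier et al. (2024a), with indices $p_Z\le\alpha_Z<\beta_Z$, their spectral estimator satisfies
$$\|\hat F-F_*\|_{L_2(Z;\mathcal H)}^2=O_P\big(m^{-\beta_Z/(\beta_Z+p_Z)}\big)$$
(Meunier et al., 2024b, Theorem 4). So each channel covered there satisfies (ST1) with $\vartheta=\beta_Z/(2\beta_Z+2p_Z)$. We need no sup-norm bound.

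With $\vartheta'\doteq\min\{\vartheta,1/3\}$, we take
$$\lambda=\max\{m^{-\vartheta}\log n,\ n^{-1}(\log n)^5\}\quad\text{(version A)},\qquad \lambda=m^{-\vartheta'}\log n\quad\text{(version B)}.\tag{2}$$

### 5.2 Assumptions for Stage 2

**Assumption (EVD).** $\mu_j\le\bar c\,j^{-1/p}$ for some $\bar c>0$ and $p\in(0,1]$.

**Assumption (SRC).** $\mathcal Th_*=r_0$ and $\|h_*\|_\beta\le B$. If $\beta\ge1$, then $h_*\in V$. If $\beta<1$, then for a constant $B'\ge B$ and every $t\in(0,1]$ there is $g_t\in V$ with
$$\|g_t-h_*\|_{L_2}^2+t\|g_t\|^2\le B'^2t^\beta .\tag{3}$$

For $\beta\ge1$ this is the source condition of Meunier et al. (2024a). For an identified channel, (3) is automatic: keep the coefficients of $h_*$ with $\mu_j\ge t$. It also holds if the projection on $V$ extends boundedly to $L_2$, as assumed by Baquet and Van Bever (2026): project that truncation on $V$.

**Assumption (NOISE).** Almost surely, $\operatorname{Var}(Y\mid Z)\le\sigma^2$ for version A, and $\mathbb E[Y^2\mid Z]\le\sigma^2$ for version B.

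Both earlier papers assume conditions under which $r_0$ is bounded and the noise has bounded conditional variance. So both forms of (NOISE) hold there, for suitable $\sigma$.

A *$(\mu,L)$-weight* is a nondecreasing $w:[0,1]\to[0,1]$ that vanishes on $[0,\mu]$ and satisfies $|w(s)-w(t)|\le L|s-t|/\max\{s,t\}$.

**Theorem 1 (Oracle inequality).** *Assume (ST1), (LINK) and (NOISE), and fix $L$. Let $g\in V$ satisfy $\|r_0-Tg\|_{L_2(Z)}\le n^{-1/2}$. Let $w$ be a $(\mu,L)$-weight with $2\nu\le\mu\le1$. For large $n$ there is an event $\mathcal E$ of probability $1-o(1)$ such that*
$$\Big(\mathbb E\big[\|\hat h-g\|_{L_2}^2\mathbf 1_{\mathcal E}\big]\Big)^{1/2}\le(1+c\eta)\Big(\sum_j\big(1-w(e^{-\eta}\mu_j)\big)^2g_j^2+\frac{\sigma^2}n\sum_j\frac{w(\mu_j)^2}{\kappa(\mu_j)}\Big)^{1/2}+c\sqrt\Delta,$$
*where*
$$\Delta\doteq\psi(\lambda)\mathcal A+(\log n)^8\Big\{\frac1{n\kappa(\mu/2)}+\frac{\mathcal N(\mu)}m\Big(\|g\|^2+\frac1{n\lambda}\Big)\Big\}.$$
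*Here $\mathcal A=\mathcal A_\lambda(g)$ in version A and $\mathcal A=\|g\|^2$ in version B. The constant $c$, the $o(1)$ term and the threshold on $n$ depend only on $a,\sigma,L,\kappa(1)$ and the bound in (ST1).*

The leading term is essentially the risk of a linear filter in a sequence model with noise variances $\sigma^2/(n\kappa(\mu_j))$. For the polynomial link, define Pinsker's weights and Pinsker's risk by
$$w_\mu(t)\doteq\big(1-(\mu/t)^{\beta/2}\big)_+,\qquad \Phi_n(\mu)\doteq B^2\mu^\beta+\frac{\sigma^2}{nR^2}\sum_j\mu_j^{1-\gamma}w_\mu(\mu_j)^2,\qquad \mathcal R_n^*\doteq\inf_{\mu>0}\Phi_n(\mu).$$
Let $\mathcal P_A$ and $\mathcal P_B$ be the sets of laws with channel in $\mathcal Q$ that satisfy (LINK), (SRC) and the corresponding form of (NOISE). With $\upsilon\doteq(1/\beta-1)_+$, put
$$a_A\doteq\max\Big\{1,\ \frac{\gamma\beta}{\vartheta D\min\{\beta,\gamma+1\}}\Big\},\qquad a_B\doteq\max\Big\{1+\upsilon,\ \frac\gamma{\vartheta'}\Big(\frac\beta D+\upsilon\Big)\Big\}.$$

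**Theorem 2 (Sharp adaptive upper bound).** *Assume (ST1), (EVD) and a polynomial link. Consider either*

- *version A, with $\beta\ge1$, $a>a_A$ and $\mathcal P=\mathcal P_A$; or*
- *version B, with $\beta>0$, $a>a_B$ and $\mathcal P=\mathcal P_B$.*

*There are events $\mathcal E_{n,P}$, whose probabilities tend to one uniformly over $\mathcal P$, such that*
$$\sup_{P\in\mathcal P}\mathbb E\big[\|\hat h-h_*\|_{L_2}^2\mathbf 1_{\mathcal E_{n,P}}\big]\le\mathcal R_n^*+o(n^{-\beta/D}).$$
*Moreover $\mathcal R_n^*=O(n^{-\beta/D})$. In particular, $\|\hat h-h_*\|_{L_2}^2=O_P(n^{-\beta/D})$ uniformly over $\mathcal P$.*

The estimator uses none of $\beta,B,\gamma,R,p,\sigma$, and it does not know whether the channel is identified.

**Remark 1 (First-stage sample size).** For $1\le\beta\le\gamma+1$ and $\vartheta=\beta_Z/(2\beta_Z+2p_Z)$,
$$a_A=\max\Big\{1,\Big(1+\frac{p_Z}{\beta_Z}\Big)\frac{2\gamma}D\Big\}.$$
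Corollary 1 of Meunier et al. (2024a) requires at least
$$a\ge\Big(1+\frac{p_Z}{\beta_Z}\Big)\frac{2\gamma+\beta-c_F+(1-\beta+(\gamma-1)p)_+}{D},\qquad c_F=\mathbf 1_{\ker C_F=\{0\}} .$$
This threshold is strictly larger than $a_A$, except when $\beta=\gamma=c_F=1$, where the two are equal. Also, the single choice $a=1/\vartheta$ exceeds $a_A$ for all $\beta\ge1$, $\gamma$ and $p$.

For the lower bound, the eigenvalue bound and the link must be attained.

**Assumption (TIGHT).** $\mu_j\asymp j^{-1/p}$, and $\mathcal Q$ contains an identified channel that satisfies (LINK) and $\|Te_j\|_{L_2(Z)}^2/\kappa(\mu_j)\to1$.

**Example 1.** Let $X$ be uniform on the torus $\mathbb T^d$. Take the translation-invariant kernel with Fourier coefficients $c_0(1+4\pi^2|\ell|^2)^{-s_0}$, where $s_0>d/2$ and $c_0$ normalizes the kernel. Let $Z$ be $X$ plus independent noise with the periodized Bessel density, whose Fourier coefficients are $(1+4\pi^2|\ell|^2)^{-\xi/2}$. This channel has the properties in (TIGHT), with
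$$p=d/(2s_0),\qquad\gamma=1+\xi/s_0,\qquad R^2=c_0^{1-\gamma}.$$
Sobolev smoothness $s$ corresponds to $\beta=s/s_0$. Theorem 2 covers every $s>0$, whereas $\beta\in[1,\gamma+1]$ means $s_0\le s\le2s_0+\xi$.

**Theorem 3 (Sharp lower bound).** *Assume (TIGHT) with a polynomial link, and let $\beta>0$. Then $\mathcal R_n^*\asymp n^{-\beta/D}$. For every $\epsilon>0$ and any first-stage sample sizes,*
$$\inf_{\tilde h}\sup_{P\in\mathcal P_A}P\big(\|\tilde h-h_*\|_{L_2}^2\ge(1-\epsilon)\mathcal R_n^*\big)\to1,$$
*where the infimum is over all estimators. The same holds for $\mathcal P_B$ in either of two cases: $\|f\|_{L_\infty}\lesssim\|f\|_\alpha$ for some $\alpha<\beta$, or the kernel and $\pi_X$ are those of Example 1.*

When both theorems apply, it follows that for every $M\ge1$,
$$\inf_{\tilde h}\sup_{P\in\mathcal P}\mathbb E\min\Big\{\frac{\|\tilde h-h_*\|_{L_2}^2}{\mathcal R_n^*},\,M\Big\}\longrightarrow1,$$
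and that $\hat h$ attains the limit. If $\mu_j\sim c_Xj^{-1/p}$, then
$$\mathcal R_n^*\sim\frac{DB^2}{D-\beta}\Big(\frac{\sigma^2\beta\,p\,c_X^{\,p}}{nR^2B^2D(2D-\beta)}\Big)^{\beta/D}.\tag{4}$$

The same estimator is rate-optimal under severe ill-posedness.

**Corollary 1.** *Assume (ST1). Let $\kappa(t)=R^2\exp(-\varsigma t^{-q})$ with $\varsigma,q>0$, and let $\beta\ge1$ and $a\ge1$. Version A satisfies $\|\hat h-h_*\|_{L_2}^2=O_P((\log n)^{-\beta/q})$ uniformly over $\mathcal P_A$. Under (TIGHT), no estimator has a faster rate over $\mathcal P_A$.*

Meunier et al. (2024a) ask how a general second-stage filter interacts with their source condition. Call $(\varphi_\lambda)$ a *filter* if, for some $E_0,\rho>0$ and all $x\in(0,1]$,
$$0\le\varphi_\lambda(x)\le E_0/\lambda,\qquad|1-x\varphi_\lambda(x)|\le E_0(\lambda/x)^\rho .$$
This includes iterated Tikhonov regularization, gradient descent and spectral cut-off. With an exact first stage, the resulting estimator is
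$$\bar h_\lambda\doteq\varphi_\lambda(\hat C_F)\frac1n\sum_{i=1}^ny_iF_*(z_i),\qquad\hat C_F\doteq\frac1n\sum_{i=1}^nF_*(z_i)\otimes F_*(z_i).$$

**Theorem 4 (Filters do not extend the range).** *Let $\gamma>1$ and $p\in(0,1)$. There are a kernel and a law $\pi_X$ with $\mu_j\asymp j^{-1/p}$, and a family $\mathcal Q$ of identified channels satisfying (ST1) and a common polynomial link of exponent $\gamma$, with the following property. Let $\beta\notin[1,\gamma+1]$, and put*
$$\tilde\beta\doteq\gamma+1\ \text{ if }\beta>\gamma+1,\qquad\tilde\beta\doteq\big(1-\gamma(1-\beta)\big)_+\ \text{ if }0<\beta<1 .$$
*For every filter and every deterministic $\lambda_n\to0$, there is $c>0$ with*
$$\liminf_n\sup_{P\in\mathcal P_B}P\Big(\|\bar h_{\lambda_n}-h_*\|_{L_2}^2\ge c\,n^{-\tilde\beta/(\tilde\beta+\gamma+p-1)}\Big)>0 .$$

Since $\tilde\beta<\beta$, these estimators lose a power of $n$ on a class where Theorem 2 applies. For $\beta\le1-1/\gamma$ they are not even uniformly consistent. In particular, the upper link cannot simply be dropped from the misspecified rates of Baquet and Van Bever (2026).

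## 6 Conclusion

A one-sided link is enough to bound the risk of kernel instrumental regression by that of a diagonal sequence model, with leading constant one and without knowledge of the link. To achieve this at all smoothness levels, we smooth with the covariance of the regressor.

Our statements are asymptotic and do not give exponential confidence bounds. The exact constant concerns truncated loss. The thresholds $a_A$ and $a_B$ are sufficient, and we do not claim that they are minimal.

# Appendices

Appendix A proves the oracle inequality, and Appendix B derives Theorem 2 from it. Appendix C proves Theorem 3 and Corollary 1. Appendix D proves Theorem 4. Appendix E contains two auxiliary lemmas.

## A Proof of Theorem 1

### A.1 Analysis Outline

Lemmas 1 and 2 write $\hat h_k$ as $g$ plus a small bias plus noise. Up to a negligible term, the link bounds the noise covariance by $\sigma^2\Omega^{-1}/n_k$. We then show that (1) competes with every bandwise constant shrinkage of $\hat h_1$. Finally, Lemma 5 replaces $\hat C$ by $C$, without any eigenvalue gap condition.

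We write $\psi=\psi(\lambda)$ and take $n$ so large that $\nu\le\lambda\le1$ and $\eta\le1/2$. Taking $t=1$ in the definition of $\psi$, and using $\|\Omega\|\le\kappa(1)$, gives
$$\lambda\lesssim\psi,\qquad\lambda\|g\|^2\lesssim\mathcal A_\lambda(g).\tag{5}$$

### A.2 Detailed Proof

For an operator $S$ from $\mathcal H$ to a Hilbert space, let
$$K(S)\doteq(S^*S+\lambda)^{-1}S^*=S^*(SS^*+\lambda)^{-1}.$$
Then $\|K(S)\|\le\lambda^{-1/2}/2$ and $\|K(S)S\|\le1$. Put $N(f)^2\doteq\|f\|_{L_2}^2+\lambda\|f\|^2$, so that $N(f)^2\le2\|f\|^2$.

**Lemma 1.** *Suppose that $\|G-S\|_{\rm HS}\le\lambda$, that $S^*$ has range in $V$, and that $S^*S+\lambda\succeq(1-\eta)(C_F+\lambda)$. Then, for $g\in V$,*
$$\|K(G)-K(S)\|_{\rm HS}\le\tfrac54,\qquad\|\Omega^{1/2}K(S)\|^2\le\frac1{1-\eta},\qquad N\big(K(G)Sg-g\big)^2\lesssim\psi\,\mathcal A_\lambda(g).$$

*Proof.* Let $E=G-S$. Multiplying by $G^*G+\lambda$ on the left and $SS^*+\lambda$ on the right verifies
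$$K(G)-K(S)=\lambda(G^*G+\lambda)^{-1}E^*(SS^*+\lambda)^{-1}-K(G)EK(S).\tag{6}$$
This gives the first bound.

Write $|f|^2\doteq\|Sf\|^2+\lambda\|f\|^2$, and note that $|K(S)x|\le\|x\|$. By definition, $C\preceq(\psi/\lambda)(\Omega+\lambda)$. Together with (LINK) and (5), this gives, for $f\in V$,
$$\|(\Omega+\lambda)^{1/2}f\|^2\le\frac{|f|^2}{1-\eta},\qquad N(f)^2\lesssim\frac\psi\lambda|f|^2 .\tag{7}$$
Since $K(S)$ has range in $V$, the second bound follows.

Let $g_0=K(S)Sg$ and $d_0=g-g_0=\lambda(S^*S+\lambda)^{-1}g\in V$. By Cauchy–Schwarz and (7),
$$|d_0|^2=\lambda\langle d_0,g\rangle\le\sqrt{2\lambda\mathcal A_\lambda(g)}\,|d_0| .$$
Hence $|d_0|^2\le2\lambda\mathcal A_\lambda(g)$. By (5), also $\|Eg_0\|^2\le\lambda^2\|g\|^2\lesssim\lambda\mathcal A_\lambda(g)$. Applying (6) to $Sg$ gives
$$K(G)Sg-g=-d_0-K(S)Eg_0+(G^*G+\lambda)^{-1}E^*Sd_0-\big(K(G)-K(S)\big)Eg_0 .$$
The first two terms lie in $V$, so (7) bounds their squared $N$-norms by a multiple of $\psi\mathcal A_\lambda(g)$. The last two have $\mathcal H$-norms at most $|d_0|$ and $\frac54\|Eg_0\|$, which suffices because $\lambda\lesssim\psi$. ∎

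Let $\mathcal F$ be the $\sigma$-field generated by $(\mathcal D_1,z_1,\dots,z_n)$ in version A, and by $\mathcal D_1$ in version B.

**Lemma 2.** *On an event in $\mathcal F$ of probability $1-o(1)$,*
$$\hat h_k=g+d_k+K_k\varrho_k+\zeta_k,\qquad k=1,2,$$
*where $d_k,K_k,\varrho_k$ are $\mathcal F$-measurable and the following hold.*

1. *$N(d_k)^2\lesssim\psi\mathcal A$ and $\|\varrho_k\|^2\le(\log n)/n$.*
2. *Given $\mathcal F$, the $\zeta_k$ are independent and centered, with covariances at most $\sigma^2K_kK_k^*/n_k$.*
3. *$K_k=K_k^0+E_k$, where $\|E_k\|_{\rm HS}\le2$, $\|K_k^0\|\le\lambda^{-1/2}$ and $\|\Omega^{1/2}K_k^0\|^2\le(1-\eta)^{-1}$.*
4. *$K_2K_2^*\preceq2\hat\Sigma$ and $\hat\Sigma\preceq2K_2K_2^*+2I$.*

*Proof.* By (ST1) and (2), $\|\hat F-F_*\|_{L_2(Z;\mathcal H)}=o_P(\lambda)$.

*Version A.* Give $\mathbb R^{I_k}$ the inner product $n_k^{-1}\sum_ix_ix_i'$. Define
$$S_kf=(\langle f,F_*(z_i)\rangle)_{i\in I_k},\qquad G_kf=(\langle f,\hat F(z_i)\rangle)_{i\in I_k},\qquad\varrho_k=\big((r_0-Tg)(z_i)\big)_{i\in I_k}.$$
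We have $\mathbb E[\|G_k-S_k\|_{\rm HS}^2\mid\mathcal D_1]=\|\hat F-F_*\|_{L_2(Z;\mathcal H)}^2$ and $\mathbb E\|\varrho_k\|^2\le1/n$. Also $n_k\lambda\eta^2\ge(\log n)^2$. By Markov's inequality and Lemma 4, the hypotheses of Lemma 1 and the bound on $\varrho_k$ hold with probability $1-o(1)$.

Set
$$K_k=K(G_k),\quad K_k^0=K(S_k),\quad d_k=K_kS_kg-g,\quad\zeta_k=K_k\big(y_i-r_0(z_i)\big)_{i\in I_k}.$$
Since $\hat h_k=K_k(y_i)_{i\in I_k}$, the decomposition holds. Items 1 and 3 follow from Lemma 1. Item 2 follows from (NOISE), and item 4 from $\hat\Sigma=K_2K_2^*+I$.

*Version B.* Let $Gf=\langle f,\hat F(\cdot)\rangle\in L_2(Z)$, $\Gamma=G^*G$ and $\hat\Gamma=\hat\Gamma_1=\hat\Gamma_2$. We have $\mathbb E[\|\hat\Gamma-\Gamma\|_{\rm HS}^2\mid\hat F]\lesssim1/m=o(\lambda^3)$. By Markov's inequality and Lemma 4, with probability $1-o(1)$,
$$\|G-T\|_{\rm HS}\le\lambda,\qquad\|\hat\Gamma-\Gamma\|_{\rm HS}\le\lambda^{3/2},\qquad\pm(\hat\Gamma-\Gamma)\preceq\tfrac12(\Gamma+\lambda^2).$$
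Set
$$K_k=(\hat\Gamma+\lambda)^{-1}G^*,\quad K_k^0=K(T),\quad d_k=K_kTg-g,\quad\varrho_k=r_0-Tg,\quad\zeta_k=\hat h_k-K_kr_0 .$$
Since $\langle f,\hat h_k\rangle=n_k^{-1}\sum_{i\in I_k}y_i(K_k^*f)(z_i)$, item 2 follows from $\mathbb E[Y^2\mid Z]\le\sigma^2$.

The operator
$$K_k-K(G)=(\hat\Gamma+\lambda)^{-1}(\Gamma-\hat\Gamma)K(G)$$
has Hilbert–Schmidt norm at most $1/2$. Because $\|K(G)T\|\le2$, it maps $Tg$ to a vector of norm at most $2\sqrt\lambda\|g\|$. Lemma 1 with $S=T$, together with (5), now gives items 1 and 3.

Finally, $\Gamma\preceq2\hat\Gamma+\lambda^2$ and $\hat\Gamma\preceq2\Gamma+\lambda^2$. Conjugating both by $(\hat\Gamma+\lambda)^{-1}$ gives item 4. ∎

*Proof of Theorem 1.* Let $w_-(t)=w(e^{-\eta}t)$, which is a $(\mu,L)$-weight. Let $\chi(t)=\min\{1,(2-\mu/t)_+\}$, which is a $(\mu/2,2)$-weight equal to one on $[\mu,1]$. Put $H_v=\hat C^{1/2}(v(\hat C)-v(C))$.

Let $\mathcal E_0\in\mathcal F$ be the event on which Lemma 2 holds and
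$$\pm(\hat C-C)\preceq\eta(C+\nu),\qquad\|H_v\|_{\rm HS}^2\le\frac{\mathcal N(\mu)\log n}m\quad\text{for }v\in\{w,w_-,\chi\}.\tag{8}$$
By Lemmas 4 and 5, $\mathcal E_0$ has probability $1-o(1)$. We work on $\mathcal E_0$.

**Step 1: Noise bounds.** Set
$$\Theta^2\doteq\frac1{\kappa(\mu/2)}+\frac{\mathcal N(\mu)\log n}{m\lambda}.$$
Then $\Theta\gtrsim1$ and $(\log n)^7\Theta^2/n\le\Delta$. For $v\in\{w,\chi\}$,
$$\hat C^{1/2}v(\hat C)K_k=\hat C^{1/2}v(C)K_k^0+H_vK_k^0+\hat C^{1/2}v(\hat C)E_k .$$
The last two terms have Hilbert–Schmidt norm $O(\Theta)$. Since $v$ vanishes on $[0,\nu]$, (8) gives
$$\|\hat C^{1/2}v(C)f\|^2\le(1+2\eta)\|C^{1/2}v(C)f\|^2=(1+2\eta)\big\|(v/\sqrt\kappa)(C)\,\Omega^{1/2}f\big\|^2 .$$
Using item 3 of Lemma 2 and $(1-\eta)^{-1}\le1+2\eta$, we obtain
$$\|\hat C^{1/2}\chi(\hat C)K_k\|\lesssim\Theta,\qquad\|\hat C^{1/2}w(\hat C)K_1\|_{\rm HS}\le(1+2\eta)\Big(\sum_j\frac{w(\mu_j)^2}{\kappa(\mu_j)}\Big)^{1/2}+c\Theta.\tag{9}$$

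If $t_b>\mu$, then $\hat Cu_b=\chi(\hat C)\hat C^{1/2}(\hat C^{1/2}u_b)$ with $\|\hat C^{1/2}u_b\|\le1$. Item 4 and (9) then give $s_b^2\lesssim(\log n)^5\Theta^2/n$. As $\bar b\lesssim(\log n)^2$,
$$\sum_{b:\,t_b>\mu}s_b^2\lesssim\Delta.\tag{10}$$

**Step 2: The thresholds dominate the held-out error.** Let $\mathcal E$ be the part of $\mathcal E_0$ on which
$$|\langle u_b,K_2\varrho_2+\zeta_2\rangle_m|\le s_b\qquad\text{for every }b .$$
Item 4 gives $\|K_2^*\hat Cu_b\|\le\sqrt{2n_2}\,s_b/(\log n)^2$. So the term in $\varrho_2$ is at most $s_b/2$ for large $n$. Given $\mathcal F$ and $\zeta_1$, the vector $u_b$ is fixed, and $\langle u_b,\zeta_2\rangle_m$ is centered with variance at most $2\sigma^2s_b^2/(\log n)^4$. Chebyshev's inequality and a union bound give $P(\mathcal E_0\setminus\mathcal E)\lesssim(\log n)^{-2}$.

**Step 3: Comparison with a linear filter.** Let $\bar g=g+d_2$ and $c_b=\langle u_b,\bar g\rangle_m$. On $\mathcal E$ we have $|\langle u_b,\hat h_2\rangle_m-c_b|\le s_b$. The thresholded coefficient therefore lies between $0$ and $c_b$, and within $2s_b$ of $c_b$. By Pythagoras' theorem,
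$$\|\Pi_b(\hat h-\bar g)\|_m^2\le\min\Big\{\|\Pi_b\bar g\|_m^2,\ \min_{x\in\mathbb R}\|\Pi_b(x\hat h_1-\bar g)\|_m^2+4s_b^2\Big\}.$$

Let $W=\sum_bw(t_b)\Pi_b$. Use the first bound when $t_b\le\mu$, and the second with $x=w(t_b)$ otherwise. Outside the bands, both $\hat h$ and $W\hat h_1$ vanish. With (10), we get
$$\|\hat h-\bar g\|_m^2\le\|W\hat h_1-\bar g\|_m^2+c\Delta .$$

Since $w$ is nondecreasing and $t_{\bar b}\le2\nu\le\mu$, we have the following chain of commuting operators:
$$0\preceq w_-(\hat C)\preceq W\preceq w(\hat C)\preceq\chi(\hat C)\preceq I.\tag{11}$$
By (9) and (11), $\|WK_1\varrho_1\|_m^2\lesssim\Delta$. By (8) and $\nu\le\lambda$, $\|d_k\|_m^2\le2N(d_k)^2\lesssim\Delta$. Hence, on $\mathcal E$,
$$\|\hat h-g\|_m\le\|W(g+\zeta_1)-g\|_m+c\sqrt\Delta.\tag{12}$$

**Step 4: Risk of the linear filter.** The operator $W$ is $\mathcal F$-measurable. By item 2 and (11), on $\mathcal E_0$,
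$$\mathbb E\big[\|W(g+\zeta_1)-g\|_m^2\mid\mathcal F\big]\le\|(I-w_-(\hat C))g\|_m^2+\frac{\sigma^2}{n_1}\|\hat C^{1/2}w(\hat C)K_1\|_{\rm HS}^2 .$$
The second term is controlled by (9) and $n/n_1\le1+c\eta$. For the first, (8) gives
$$\|(I-w_-(\hat C))g\|_m\le(1+\eta)\|(I-w_-(C))g\|_{L_2}+\big(\sqrt\nu+\|H_{w_-}\|\big)\|g\| .$$
The last summand is $O(\sqrt\Delta)$.

**Step 5: Return to $L_2$.** The estimator lies in the spectral subspace where $\hat C\succeq\nu$. Therefore $\nu\|\hat h-g\|^2\le\|\hat h-g\|_m^2+\nu\|g\|^2$. By (8) and $\nu\|g\|^2\le\Delta$,
$$(1-\eta)\|\hat h-g\|_{L_2}^2\le(1+\eta)\|\hat h-g\|_m^2+\Delta .$$
Combining this with (12), Step 4 and Minkowski's inequality proves the theorem. ∎

## B Proof of Theorem 2

The function $w_\mu$ is a $(\mu,L)$-weight with $L=\max\{1,\beta/2\}$, because $1-x^{\beta/2}\le L(1-x)$ on $[0,1]$. Under (EVD), for $\mu\le1$,
$$\sum_{\mu_j>\mu}\mu_j^{1-\gamma}\lesssim\mu^{1-\gamma-p},\qquad\mathcal N(\mu)\lesssim\mu^{-p}.\tag{13}$$
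For $p=1$, the second bound uses $\sum_j\mu_j\le1$. Taking $\mu=n^{-1/D}$ gives $\mathcal R_n^*\lesssim n^{-\beta/D}$.

Fix $\epsilon\in(0,1)$. Choose $\mu^*$ with $\Phi_n(\mu^*)\le\mathcal R_n^*+\epsilon^\beta n^{-\beta/D}$, and put $\mu=\max\{\mu^*,\epsilon n^{-1/D}\}$. Then $\mu\asymp n^{-1/D}$ and
$$\Phi_n(\mu)\le\mathcal R_n^*+(1+B^2)\epsilon^\beta n^{-\beta/D}.$$
Since $a>1+\upsilon>1/D$, we have $2\nu\le\mu\le1$ for large $n$.

If $\beta\ge1$, take $g=h_*$. Otherwise take $g=g_t$ from (3), with $B'^2t^\beta=1/n$. In both cases,
$$\|r_0-Tg\|_{L_2(Z)}\le\|g-h_*\|_{L_2}\le n^{-1/2},\qquad\|g\|^2\lesssim n^\upsilon .$$
Apply Theorem 1 with $w=w_\mu$. As $(1-w_\mu(e^{-\eta}t))^2\le(e^\eta\mu/t)^\beta$, the square root in its leading term is at most $e^{\eta\beta/2}\Phi_n(\mu)^{1/2}+n^{-1/2}$.

It remains to show $\Delta=o(n^{-\beta/D})$. We have
$$\frac1{n\kappa(\mu/2)}\asymp n^{-(\beta+p)/D},\qquad\frac{\mathcal N(\mu)\|g\|^2}m\lesssim n^{p/D+\upsilon-a},\qquad\frac{\mathcal N(\mu)}{mn\lambda}\lesssim n^{p/D-1}m^{-1/2}.$$
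Each is smaller than $n^{-\beta/D}$ by a power of $n$, because $\beta+p\le D$ and $a>1+\upsilon$.

For $0\le s\le\gamma$ we have $\lambda t^s/(R^2t^\gamma+\lambda)\le(\lambda/R^2)^{s/\gamma}$. Hence $\psi\lesssim\lambda^{1/\gamma}$.

- In version A, the same inequality gives $\mathcal A_\lambda(h_*)\lesssim\lambda^{\min\{\beta-1,\gamma\}/\gamma}$. So $\psi\mathcal A=o(n^{-\beta/D})$ as soon as $\lambda=o(n^{-\ell})$, where $\ell=\gamma\beta/(D\min\{\beta,\gamma+1\})$. Since $D>\max\{\beta,\gamma\}$, we have $\ell<1$. Also $a\vartheta>\ell$, so (2) gives $\lambda=o(n^{-\ell})$.
- In version B, $\psi\mathcal A\lesssim\lambda^{1/\gamma}n^\upsilon$. This is $o(n^{-\beta/D})$ because $a\vartheta'>\gamma(\beta/D+\upsilon)$.

All bounds are uniform over $\mathcal P$. Letting $\epsilon\to0$ slowly with $n$ completes the proof. ∎

**Derivation of (4).** Let $k=D-\beta$. If $\mu_j\sim c_Xj^{-1/p}$, a Riemann sum gives, as $\mu\to0$,
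$$\sum_j\mu_j^{1-\gamma}w_\mu(\mu_j)^2\sim pc_X^p\mu^{-k}\int_1^\infty x^{-k-1}(1-x^{-\beta/2})^2\,dx=\frac{pc_X^p\beta^2}{kD(D+k)}\,\mu^{-k}.$$
The function $B^2\mu^\beta+A\mu^{-k}$ is minimized at $\mu^D=kA/(\beta B^2)$, where it equals $(D/k)B^2\mu^\beta$. Substitution gives (4).

## C Proofs of Theorem 3 and Corollary 1

Fix the channel in (TIGHT). For each $n$, choose a finite set $\mathcal J$ and variances $\tau_j>0$, $j\in\mathcal J$. Draw
$$h=\sum_{j\in\mathcal J}\sqrt{\tau_j}\,\xi_je_j,\qquad Y=Th(Z)+\sigma_0\varepsilon,$$
where the $\xi_j$ and $\varepsilon$ are independent standard normal variables, independent of $(X,Z)$. Given $h$, this is an NPIV model. Since $h\in V$, its target is $h_*=h$. Put
$$\tau\doteq\max_j\tau_j,\qquad\delta_j\doteq\big(\tau_j^{-1}+n\|Te_j\|^2/\sigma_0^2\big)^{-1},\qquad\bar\delta\doteq\sum_{j\in\mathcal J}\delta_j .$$

**Lemma 3.** *Suppose $\tau=o(\bar\delta)$, and let $\epsilon>0$. Under the joint law of $h$ and the data, $P(\|\tilde h-h\|_{L_2}^2\ge(1-\epsilon)\bar\delta)\to1$ uniformly over estimators $\tilde h$.*

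*Proof.* The sample $\mathcal D_1$ is independent of $(h,\mathcal D_2)$. The posterior law of the coefficients of $h$ is therefore Gaussian, with covariance
$$M=\Big(\operatorname{diag}(\tau_j^{-1})+\sum_{i=1}^nx_ix_i^\top\Big)^{-1}\preceq\tau I,\qquad x_{ij}\doteq Te_j(z_i)/\sigma_0 .$$
By Anderson (1955), among balls of a given radius, the one centered at the posterior mean has the largest posterior mass. The squared distance to that mean has expectation $\operatorname{tr}M$ and variance at most $2\tau\operatorname{tr}M$. By Chebyshev's inequality, it suffices to prove $\operatorname{tr}M\ge(1-o_P(1))\bar\delta$.

Let $A_i=\sum_j\delta_j^2x_{ij}^2$, so that $n\mathbb EA_1\le\bar\delta$. Define $M'$ like $M$, but using only the observations with $A_i\le\tau$. Since $M'_{jj}\ge1/(M'^{-1})_{jj}$ and $1/x$ is convex,
$$M'_{jj}\ge\delta_j-\delta_j^2\Big(\sum_{i:\,A_i\le\tau}x_{ij}^2-n\mathbb Ex_{1j}^2\Big).$$
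By the Sherman–Morrison formula, adding one further observation lowers the trace by at most $\tau$. Hence
$$\operatorname{tr}M\ge\bar\delta-\sum_i\big(\min\{A_i,\tau\}-\mathbb EA_i\big).$$
The sum has nonpositive mean and variance at most $n\tau\mathbb EA_1\le\tau\bar\delta=o(\bar\delta^2)$. ∎

*Proof of Theorem 3.* Since $\mu_j\asymp j^{-1/p}$, the sum in $\Phi_n(\mu)$ is of order $\mu^{1-\gamma-p}$ as $\mu\to0$. Thus $\Phi_n$ has a minimizer $\mu\asymp n^{-1/D}$, and $\mathcal R_n^*\asymp\mu^\beta$.

Write $\sigma_j^2=\sigma^2/(n\kappa(\mu_j))$, $w_j=w_\mu(\mu_j)$ and $\tau_j^*=\sigma_j^2w_j/(1-w_j)$. The first-order condition at $\mu$ is
$$B^2\mu^{\beta/2}=\sum_j\sigma_j^2w_j\mu_j^{-\beta/2}.$$
It yields
$$\sum_j\tau_j^*\mu_j^{-\beta}=B^2,\qquad\mathcal R_n^*=\sum_j\sigma_j^2w_j=\sum_{j:\,\mu_j>\mu}\big(1/\tau_j^*+1/\sigma_j^2\big)^{-1}.$$

Fix a small $\epsilon>0$. By (13), there is a constant $\Lambda$ such that $\sum_{\mu_j>\Lambda\mu}\sigma_j^2\le\epsilon\mathcal R_n^*$ for large $n$. Take
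$$\mathcal J=\{j:\mu<\mu_j\le\Lambda\mu\},\qquad\tau_j=(1-\epsilon)\tau_j^*,\qquad\sigma_0^2=(1-\epsilon)\sigma^2 .$$
Since $\min\mathcal J\to\infty$, (TIGHT) gives $\bar\delta\ge((1-\epsilon)^2-o(1))\mathcal R_n^*$. Also $\tau\lesssim\mu^{1-\gamma}/n\asymp\mu^{\beta+p}=o(\bar\delta)$, so Lemma 3 applies.

Under the prior, $\|h\|_\beta^2$ has mean at most $(1-\epsilon)B^2$ and variance at most $2B^2\tau\mu^{-\beta}\to0$. So the model lies in $\mathcal P_A$ with prior probability tending to one. The supremum over $\mathcal P_A$ is therefore at least the probability in Lemma 3, minus $o(1)$. Since $\epsilon$ is arbitrary, the claim for $\mathcal P_A$ follows.

For $\mathcal P_B$, note that $\mathbb E[Y^2\mid Z]\le\|h\|_{L_\infty}^2+(1-\epsilon)\sigma^2$. It suffices to show that $\|h\|_{L_\infty}\to0$ in prior probability.

- Under the embedding condition, $\|h\|_{L_\infty}^2\lesssim\|h\|_\alpha^2\le(\Lambda\mu)^{\beta-\alpha}\|h\|_\beta^2$.
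- In Example 1, $h$ is a Gaussian trigonometric polynomial whose degree is polynomial in $n$ and whose pointwise variance is $O(\mu^\beta)$. By Bernstein's inequality for derivatives, its supremum is at most twice its maximum on a grid of polynomial size. A union bound gives $\|h\|_{L_\infty}^2=O_P(\mu^\beta\log n)$. ∎

*Proof of Corollary 1.* Apply Theorem 1 with $g=h_*$, $w=w_\mu$ and $\mu=c_1(\log n)^{-1/q}$. Choose $c_1$ so large that $\kappa(\mu/2)\ge\sqrt\lambda\ge n^{-1/2}$ for large $n$. For fixed $s\ge0$, splitting at $t=\mu$ gives
$$\sup_{0<t\le1}\frac{\lambda t^s}{t\kappa(t)+\lambda}\le\mu^s+\frac{\sqrt\lambda}\mu\lesssim\mu^s .$$
Thus $\psi\mathcal A\lesssim\mu^\beta$. The bias sum is also $O(\mu^\beta)$. All other terms are polynomially small, because $\mathcal N(\mu)\le1+1/\mu$.

For the lower bound, let $J$ be the first index with $n\kappa(\mu_J)\le1$, so that $\mu_J\asymp(\log n)^{-1/q}$. Take $\sigma_0=\sigma$ and $\tau_j=B^2\mu_j^\beta/(2J)$ for $J<j\le2J$. Then $\bar\delta\asymp\mu_J^\beta$ and $\tau\lesssim\bar\delta/J$. Also $\|h\|_\beta^2\to B^2/2$ in probability. Lemma 3 gives the result. ∎

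## D Proof of Theorem 4

**Construction.** Let $X=(J,\omega)$, where $\omega=(\omega_k)_{k\ge0}$ is a sequence of independent uniform signs, independent of $J$. Let $P(J=0)=1/2$ and $P(J=j)=\pi_j\propto1/(j\log^2(j+1))$ for $j\ge1$. Choose $\alpha_j=c_1j^{-1/p}\le\pi_j$.

In a Hilbert space with orthonormal basis $(\mathsf a_k)_{k\ge1},(\mathsf b_j)_{j\ge1}$, set
$$\phi(0,\omega)=\sum_{k\ge1}2^{-k}\omega_k\mathsf a_k,\qquad\phi(j,\omega)=(\alpha_j/\pi_j)^{1/2}\omega_0\mathsf b_j .$$
The span of these features is dense, so we identify this space with $\mathcal H$. The operator $C$ has eigenvalue $4^{-k}/2$ on $\mathsf a_k$ and $\alpha_j$ on $\mathsf b_j$. Hence $\mu_j\asymp j^{-1/p}$.

The channels are indexed by distinct integers $k',k''\ge1$. Put $t=4^{-k'}$ and $s=4^{-k''\gamma}$, and let $Z=(J,N,\omega')$. The pair $(J,N)$ is independent of $\omega$, with $N=0$ when $J\ge1$. The probabilities $q_k=P(J=0,N=k)$ are $q_0=1/4$ and $q_k\propto4^{-k(\gamma-1)}$ for $k\ge1$. The sign $\omega'$ has the conditional mean in the table below. It is uniform given $(J,N)$, which gives the last column.

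| Cell | $\mathbb E[\omega'\mid X,N]$ | $\omega'F_*(Z)$ |
|---|---|---|
| $J=j\ge1$ | $\alpha_j^{(\gamma-1)/2}\omega_0$ | $(\alpha_j^\gamma/\pi_j)^{1/2}\,\mathsf b_j$ |
| $J=0,\ N=k\ge1$ | $\omega_k$ | $2^{-k}\mathsf a_k$ |
| $J=N=0$ | $\frac12(\omega_{k'}+2^{-k''(\gamma-1)}\omega_{k''})$ | $\frac12(\sqrt t\,\mathsf a_{k'}+\sqrt s\,\mathsf a_{k''})$ |

The first two rows give $C_F\succeq R^2C^\gamma$, with $R>0$ independent of $k',k''$.

To check (ST1), estimate $F_*(z)$ by averaging $\phi(X)$ over the observations with $Z=z$, and by zero if there are none. On such a cell $\|\phi(X)\|$ is a constant $c_z$, and the mean squared error is $O(c_z^2\min\{1,1/(mP(Z=z))\})$. The total risk is at most a multiple of
$$m^{-2\vartheta}\Big(\sum_j\alpha_j\pi_j^{-2\vartheta}+\sum_kq_k^{1-2\vartheta}\Big).$$
Both sums are finite when $2\vartheta<\min\{1,1/p-1\}$.

Take $h_*=c_2t^{(\beta-1)/2}\mathsf a_{k'}$, and let $Y$ be $Th_*(Z)$ plus independent $N(0,\sigma^2/2)$ noise. Then $\|h_*\|_\beta\lesssim c_2$ and $|r_0|\le c_2t^{\beta/2}\le c_2$. For small $c_2$, this law lies in $\mathcal P_B$.

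Write $\lambda=\lambda_n$ and $\mathsf r(x)=1-x\varphi_\lambda(x)$. Given the instruments, $\bar h_\lambda-h_*$ is Gaussian with mean $-\mathsf r(\hat C_F)h_*$ and covariance $\sigma^2\varphi_\lambda(\hat C_F)^2\hat C_F/(2n)$.

Every Gaussian vector $G$ satisfies $\mathbb E\|G\|^4\le3(\mathbb E\|G\|^2)^2$. By the Paley–Zygmund inequality, $\|G\|^2\ge\frac12\mathbb E\|G\|^2$ with probability at least $1/12$. It therefore suffices to bound the conditional mean squared error from below, on an event of probability at least $1/2$. Put $\tilde D=\tilde\beta+\gamma+p-1$.

**Bias.** Let $\hat q_k$ be the empirical frequencies corresponding to $q_k$. For large $n$, with probability at least $1/2$, we have $\hat q_0\ge1/8$ and $\hat q_{k''}\le4q_{k''}$.

The span of $\mathsf a_{k'},\mathsf a_{k''}$ is invariant under $\hat C_F$. On this event, the corresponding matrix $M$ satisfies
$$t/32\le M_{11}\le t,\qquad M_{12}\ge\sqrt{ts}/32,\qquad M_{22}\lesssim s .$$
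Its eigenvalues satisfy $x_2\le M_{22}$ and $M_{11}\le x_1\le M_{11}+M_{22}$.

Fix a small $c_3>0$, and let $k''$ be the smallest integer with $s\le c_3\lambda$. If $\beta>\gamma+1$, take $k'=1$. If $\beta<1$, take the largest $k'$ with $t\ge\lambda/c_3$. Since $\gamma>1$, the two indices are distinct for small $\lambda$.

For small enough $c_3$, the filter bounds give $\mathsf r(x_2)\ge3/4$ and $|\mathsf r(x_1)|\le1/4$. Hence
$$|\mathsf r(M)_{12}|=M_{12}\,\frac{|\mathsf r(x_1)-\mathsf r(x_2)|}{x_1-x_2}\gtrsim\sqrt{s/t}.$$
As $\|\mathsf a_{k''}\|_{L_2}^2=s^{1/\gamma}/2$ and $s\asymp\lambda$, the squared $L_2$ bias is at least a multiple of
$$t^{\beta-1}\,\frac st\,s^{1/\gamma}\asymp t^{\beta-2}\lambda^{1+1/\gamma}\gtrsim\lambda^{\tilde\beta/\gamma}.$$
This proves the claim if $\tilde\beta=0$ or $\lambda\ge n^{-\gamma/\tilde D}$.

**Variance.** In the remaining case, consider the indices $j\le c_4n^{p/\tilde D}$. Since $p<\tilde D$, the expected counts $n\pi_j$ exceed a positive power of $n$. By Chernoff's bound, with probability tending to one, all these counts are within a factor two of their means.

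Then $\mathsf b_j$ is an eigenvector of $\hat C_F$ with eigenvalue $\hat x_j\asymp\alpha_j^\gamma$. For small $c_4$, the ratio $\hat x_j/\lambda$ is so large that $\hat x_j\varphi_\lambda(\hat x_j)\ge3/4$. The conditional variance in $L_2$ is therefore at least a multiple of
$$\frac1n\sum_{j\le c_4n^{p/\tilde D}}\alpha_j^{1-\gamma}\asymp n^{-\tilde\beta/\tilde D}.\qquad∎$$

## E Auxiliary Results

**Lemma 4.** *Let $\xi_1,\dots,\xi_N$ be i.i.d. in the unit ball of $\mathcal H$. Let $A=\mathbb E[\xi_1\otimes\xi_1]$ and let $\hat A$ be its empirical version. If $u,\epsilon\in(0,1]$ and $Nu\epsilon^2\ge4$, then $\pm(\hat A-A)\preceq\epsilon(A+u)$ with probability at least $1-16u^{-1}e^{-Nu\epsilon^2/5}$.*

*Proof.* We use Theorem 7.7.1 of Tropp (2015). Let $X_i$ be independent centered symmetric matrices with $\|X_i\|\le L_0$ and $\sum_i\mathbb EX_i^2\preceq\Xi$. For $\epsilon\ge\|\Xi\|^{1/2}+L_0/3$, that theorem gives
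$$P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge\epsilon\Big)\le4\,\frac{\operatorname{tr}\Xi}{\|\Xi\|}\exp\Big(-\frac{\epsilon^2/2}{\|\Xi\|+L_0\epsilon/3}\Big).$$
Take $X_i=\pm N^{-1}(A+u)^{-1/2}(\xi_i\otimes\xi_i-A)(A+u)^{-1/2}$. We may use
$$L_0=\frac1{Nu},\qquad\Xi=L_0\big(A(A+u)^{-1}+e\otimes e\big)$$
for any unit vector $e$. Then $L_0\le\|\Xi\|\le2L_0$ and $\operatorname{tr}\Xi\le2L_0/u$. These bounds survive compression to any finite-dimensional subspace containing $e$. Apply the theorem to the compressions, and let the subspaces increase to $\mathcal H$. ∎

The last lemma is a weighted form of the classical argument that Lipschitz functions of self-adjoint operators are Lipschitz in Hilbert–Schmidt norm.

**Lemma 5.** *For every $(\mu,L)$-weight $w$,*
$$\mathbb E\big\|\hat C^{1/2}\big(w(\hat C)-w(C)\big)\big\|_{\rm HS}^2\le L^2\mathcal N(\mu)/m .$$

*Proof.* Take complete orthonormal eigenbases $(\hat v_i)$ of $\hat C$ and $(v_j)$ of $C$. Denote the eigenvalues, now including zeros, by $\hat\mu_i$ and $\mu_j$. Then
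$$\langle\hat v_i,(\hat C-C)v_j\rangle=(\hat\mu_i-\mu_j)\langle\hat v_i,v_j\rangle,$$
$$\big\langle\hat v_i,\hat C^{1/2}(w(\hat C)-w(C))v_j\big\rangle=\sqrt{\hat\mu_i}\,\big(w(\hat\mu_i)-w(\mu_j)\big)\langle\hat v_i,v_j\rangle .$$
The second expression vanishes when $\max\{\hat\mu_i,\mu_j\}\le\mu$. Otherwise its square is at most $L^2/\max\{\mu_j,\mu\}$ times the square of the first. Sum over $i$ and $j$, and use
$$\mathbb E\|(\hat C-C)v_j\|^2\le m^{-1}\,\mathbb E\langle v_j,\phi(X)\rangle^2=\mu_j/m.\qquad∎$$
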